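# THE PROBABILITY THAT EXACT SEPARATION FAILS FOR LARGE DIMENSIONAL GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

Let $H=A+\sum_{j=1}^k\pm V_j^*GV_j$, where $G$ is an $N\times N$ GOE or GUE matrix, $k$ is fixed, and $A,V_j$ are nonrandom, with bounded norms and dimensions $O(N)$. Assume that $A$ and the products $V_j^*V_l$ either commute or jointly have no outliers. For an interval inside any gap of the deterministic approximation to the spectrum, we find the probability that exact separation of the eigenvalues fails, on the exponential scale $N$ and up to an arbitrarily small change of the endpoints. The exponent is the least difference of an explicit action between the usual solution of the matrix Dyson equation and another Hermitian solution comparable with it. For an interior gap of a Gaussian sample covariance matrix, it is an area cut from the graph of the inverse Stieltjes transform. We deduce a large deviation principle for the largest eigenvalue of every self-adjoint polynomial in independent GUE matrices, or, with real coefficients, GOE matrices.

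*Key words and phrases.* Random matrix, exact separation, large deviations, matrix Dyson equation, noncommutative polynomial.

## 1. Introduction.

This paper computes, for Gaussian entries, the exponential rate in the exact separation theorem of Bai and Silverstein (1999) (hereafter BS (1999)). The class of matrices treated is wide enough to give also the rate in the theorem of Haagerup and Thorbjørnsen (2005) on polynomials in Gaussian matrices.

Throughout, either $\beta=1$ and $\mathbb K=\mathbb R$, or $\beta=2$ and $\mathbb K=\mathbb C$. Matrices have entries in $\mathbb K$ unless they depend on a nonreal spectral parameter. The eigenvalues of a $D\times D$ Hermitian matrix $Z$ are written $\lambda_1^Z\ge\dots\ge\lambda_D^Z$, with $\lambda_0^Z=\infty$ and $\lambda^Z_{D+1}=-\infty$.

Let $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$, where $X_n$ is $n\times N$ with i.i.d. standard Gaussian entries and $T_n$ is nonnegative definite. Put

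$$z_n(m)=-\frac1m+\frac1N\operatorname{tr}T_n(I+mT_n)^{-1}.\tag{1.1}$$

Let $F_n$ be the distribution whose Stieltjes transform $m_n(z)$, $z\in\mathbb C^+$, is the solution in $\mathbb C^+$ of $z_n(m)=z$. We start from the following special case of exact separation.

**THEOREM 1.1** [Bai and Silverstein (1998), BS (1999)]. *Assume that $n/N\to c>0$, that $\|T_n\|$ is bounded, and that the spectral distribution of $T_n$ converges. Let $[a,b]$, $a>0$, lie in an open interval which misses the support of $F_n$ for all large $n$, and assume $\lim m_n(b)<0$. Let $i_n$ be the number of eigenvalues of $T_n$ exceeding $-1/m_n(b)$. Then*
$$\mathsf P\big(\lambda_{i_n}^{B_n}>b\text{ and }\lambda_{i_n+1}^{B_n}<a\big)\to1.$$

In the array processing problem of Silverstein and Combettes (1992), $i_n$ is the number of sources, and it is proportional to the number of sensors. Theorem 1.1 says that counting the eigenvalues above the gap eventually gives the right answer. It does not say how reliable the count is. Error exponents are known for the detection of a single source [Bianchi, Debbah, Maïda and Najim (2011)], but that problem involves only the largest eigenvalue.

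Much is known about large deviations of extreme eigenvalues. We mention Ben Arous, Dembo and Guionnet (2001) for the GOE, Maïda (2007) and McKenna (2021) for its deformations, and Maillard (2021) and Husson and McKenna (2024) for sample covariance matrices. Variance profiles are treated by Ducatez, Guionnet and Husson (2024), and sums $\sum a_i\otimes G_i$ by Guionnet, Husson and Reker (2025). The usual method, due to Guionnet and Husson (2020), tilts the law by an integral of $\exp(\theta u^*Hu)$. Such an integral does not detect an eigenvalue lying between two components of the bulk. Interior gaps have been treated for invariant ensembles by means of the explicit joint density [Borot and Guionnet (2024)].

Interior gaps matter even if one cares only about the largest eigenvalue. A polynomial in random matrices is studied through a larger matrix which is linear in them, and the region above the spectrum of the polynomial corresponds, in general, to an interior gap of that matrix. To our knowledge, neither the exponent in Theorem 1.1 for an interior gap nor a large deviation principle for the largest eigenvalue of a general polynomial has been obtained before.

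Both problems concern matrices of the form

$$H=A+W,\qquad W=\sum_{j=1}^k\kappa_jV_j^*GV_j.\tag{1.2}$$

Here $G$ is $N\times N$ Hermitian with density proportional to $\exp(-\beta N\operatorname{tr}G^2/4)$. The signs $\kappa_j=\pm1$, the $D\times D$ Hermitian matrix $A$ and the $N\times D$ matrices $V_j$ are nonrandom. Terms $V_1^*GV_2+V_2^*GV_1$ are included by polarization. Several independent Gaussian matrices, Hermitian or rectangular, are obtained as blocks of $G$. Define

$$\mathcal S[Z]=\sum_{j,l}\kappa_j\kappa_l\,\frac1N\operatorname{tr}(V_jZV_l^*)\,V_j^*V_l ,\tag{1.3}$$

and consider the Dyson equation

$$Z^{-1}=A-z-\mathcal S[Z].\tag{1.4}$$

**LEMMA 1.1** [Helton, Rashid Far and Speicher (2007); Ajanki, Erdős and Krüger (2019)]. *For $z\in\mathbb C^+$, (1.4) has a unique solution $M(z)$ with positive definite imaginary part. Moreover $M(z)=\int(\lambda-z)^{-1}d\Pi(\lambda)$, where $\Pi$ is a nonnegative definite matrix valued measure of total mass $I$, supported in $|\lambda|\le\|A\|+2\|\mathcal S\|^{1/2}$.*

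The measure $\mu=\operatorname{tr}\Pi$ approximates the counting measure of the eigenvalues of $H$. For real $y$ outside its support, $M(y)$ is a Hermitian solution of (1.4). When $\beta=1$ it is real, since $M^T=M$ by uniqueness.

Equation (1.4) has other solutions, and it is these which govern rare events. We call $Z$ a *secondary solution at $y$* if

- $Z$ is Hermitian, has entries in $\mathbb K$, and solves (1.4) with $z=y$;
- $Z-M(y)$ is nonzero and is either nonnegative or nonpositive definite.

The Hermitian solutions are the critical points of the action

$$\mathcal A_y(Z)=\operatorname{tr}(A-y)Z-\tfrac12\operatorname{tr}Z\mathcal S[Z]-\log|\det Z|-D.\tag{1.5}$$

With $\inf\emptyset=\infty$, set

$$\mathcal I(y)=\inf\{\mathcal A_y(Z)-\mathcal A_y(M(y)):Z\text{ a secondary solution at }y\}.\tag{1.6}$$

The traces here are not normalized, so the natural size of $\mathcal I$ is $N$. Our main result is the following.

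**THEOREM 1.2.** *Assume:*

(a) *$k$ is fixed, and $D/N$, $\|A\|$ and $\|V_j\|$ are at most a constant $K$.*

(b) *The matrices $A$ and $V_j^*V_l$ either commute, or have no outliers in the following sense. For each fixed self-adjoint polynomial in them and each $\delta>0$, the number of its eigenvalues within $\delta$ of the largest tends to infinity with $N$.*

(c) *The interval $[a,b]$, $a<b$, lies in an open interval which misses the support of $\mu$ for all large $N$.*

*Let $i_N$ be a median of the number of eigenvalues of $H$ exceeding $(a+b)/2$, and put*
$$P_N=1-\mathsf P\big(\lambda^H_{i_N}>b\text{ and }\lambda^H_{i_N+1}<a\big).$$
*Then for every $L>0$, every sufficiently small $\varepsilon>0$ and all large $N$,*

$$\exp\Big(-\frac\beta2\inf_{[a+\varepsilon,b-\varepsilon]}\mathcal I-\varepsilon N\Big)-e^{-LN}\le P_N\le\exp\Big(-\frac\beta2\inf_{[a-\varepsilon,b+\varepsilon]}\mathcal I+\varepsilon N\Big)+e^{-LN}.\tag{1.7}$$

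*The same bounds hold for the probability that $H$ has an eigenvalue in $[a,b]$. The upper bounds do not require* (b).

No nondegeneracy of $\mathcal S$ and no regularity of the edges of $\mu$ is assumed. The second alternative in (b) holds, for example, when all the matrices have the form $Z\otimes I_r$ with $r\to\infty$.

For sample covariance matrices the exponent can be read off the graph of $z_n$. In Theorem 1.1 suppose $1\le i_n<n$, and let $t_1=\lambda_{i_n+1}^{T_n}>0$ and $t_2=\lambda_{i_n}^{T_n}$. We will see that over $(-1/t_1,-1/t_2)$ the horizontal line at height $x\in[a,b]$ meets the graph at exactly three points, $m_-(x)<m_n(x)<m_+(x)$. It cuts off two regions, with areas

$$S_\pm(x)=\int_{m_n(x)}^{m_\pm(x)}(z_n(m)-x)\,dm.$$

**THEOREM 1.3.** *Under the assumptions of Theorem 1.1, suppose that $a<b$, that $1\le i_n<n$, and that $t_1$ is bounded away from zero. Then*

$$1-\mathsf P\big(\lambda_{i_n}^{B_n}>b\text{ and }\lambda_{i_n+1}^{B_n}<a\big)=\exp\Big(-\frac{\beta N}2\min\{S_-(a),S_+(b)\}+o(N)\Big).$$

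Thus the increasing part of the graph locates the gap, as in Silverstein and Choi (1995), and the two adjacent decreasing parts determine its reliability.

Next let $p$ be a self-adjoint polynomial with coefficients in $\mathbb K$ in noncommuting variables $\xi_1,\dots,\xi_d$. Let $p_N=p(G_1,\dots,G_d)$, where the $G_i$ are independent copies of $G$.

**LEMMA 1.2** [Voiculescu (1991); Haagerup and Thorbjørnsen (2005); Schultz (2005)]. *With probability 1 the spectral distribution of $p_N$ converges to a nonrandom law with compact support $\mathcal K_p$, and the largest distance from an eigenvalue of $p_N$ to $\mathcal K_p$ tends to zero.*

There are $\ell\times\ell$ Hermitian matrices $a_0,\dots,a_d$ with

$$a_0+\sum_{i=1}^d a_i\xi_i=\begin{pmatrix}0&w^*\\ w&q\end{pmatrix},\qquad p=-w^*q^{-1}w,\tag{1.8}$$

where $q^{-1}$ has polynomial entries [Anderson (2013); the construction is recalled in Section 7]. Let $e=\operatorname{diag}(1,0,\dots,0)$. Define $\iota(x,y)$ by (1.4)–(1.6), with $A$, $\mathcal S[Z]$ and $D$ replaced by $a_0-xe$, $\sum_{i\ge1}a_iZa_i$ and $\ell$. For $x\notin\mathcal K_p$ this is defined for all $y$ near $0$, and we put

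$$I_p(x)=\frac\beta2\,\lim_{\delta\downarrow0}\ \inf_{|y|\le\delta}\iota(x,y).$$

This formula involves only $\ell\times\ell$ matrices.

**THEOREM 1.4.** (i) *For every $x\notin\mathcal K_p$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac1N\log\mathsf P(p_N\text{ has an eigenvalue within }\varepsilon\text{ of }x)=-I_p(x),$$
*and the same holds with $\liminf$ in place of $\limsup$.*

(ii) *The largest eigenvalue of $p_N$ satisfies a large deviation principle with speed $N$. Its good rate function equals $\infty$ below $\max\mathcal K_p$, zero at $\max\mathcal K_p$, and $I_p$ above.*

Applied to $p^*p$, conclusion (ii) gives a large deviation principle for the norm of an arbitrary polynomial. All our results are confined to Gaussian entries and to the exponential order.

The form of (1.6) has precedents. A second branch of the Stieltjes transform gives the rate for the largest eigenvalue in Maillard (2021) and Husson and McKenna (2024). In physics, states inside a gap are attributed heuristically to a second saddle point, or instanton; see, for example, Lamacraft and Simons (2000).

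The proof follows Guionnet and Husson (2020) in comparing a spherical integral with its expectation. We integrate $\exp(-\beta\|(H-x)u\|^2/2)$, which responds to the eigenvalue nearest to $x$ (Section 3). The expectation is given by a max-min problem in two matrices (Section 4). The main step is to show that this problem is solved by secondary solutions (Section 5). For this we need one scalar identity beyond the first order conditions, and we obtain it by differentiating the optimal value in two ways. The theorems are proved in Sections 6 and 7.

## 2. The Dyson equation.

In Sections 2–6 we work under the assumptions of Theorem 1.2. The letters $c,C$ denote positive constants independent of $N$. Fix $g\in(0,1)$ such that $[a-4g,b+4g]$ misses the support of $\mu$ for all large $N$, and consider only these $N$. Put $\mathcal X=(a-g,b+g)$ and $\theta_0=K/g^2$. Then

$$\int\frac{d\mu(\lambda)}{(\lambda-x)^2-s^2}\le\frac{\theta_0N}8,\qquad x\in\mathcal X,\ |s|\le g.\tag{2.1}$$

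If $W$ is formed with a GUE matrix, then $\mathcal S[Z]=\mathsf EWZW$. Hence, for either $\beta$, the map $\mathcal S$ is completely positive, $\mathcal S[Z^*]=\mathcal S[Z]^*$, and $\operatorname{tr}Y\mathcal S[Z]=\operatorname{tr}\mathcal S[Y]Z$. Define

$$U(y)=\int\log|\lambda-y|\,d\mu(\lambda).$$

**LEMMA 2.1.** *Let $y$ be real and outside the support of $\mu$, and write $M=M(y)$.*

(a) *The derivative $M'$ is positive definite and is the only solution of $Z=M(I+\mathcal S[Z])M$. If $Z$ is Hermitian and $Z\ge M\mathcal S[Z]M$, then $Z\ge0$.*

(b) *$U'(y)=-\operatorname{tr}M$ and $U(y)=\mathcal A_y(M)$.*

PROOF. Lemma 1.1 gives $M'>0$, and differentiating (1.4) gives the stated equation. The positive map $\mathcal T[Z]=M\mathcal S[Z]M$ therefore satisfies $\mathcal T[M']=M'-M^2\le(1-\delta)M'$ for some $\delta>0$. It follows that $\mathcal T^j\to0$. This proves uniqueness. If $Z\ge\mathcal T[Z]$, then $Z\ge\mathcal T^j[Z]\to0$.

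The first part of (b) is immediate. For the second, consider on $\mathbb C^+$ the holomorphic functions

$$\operatorname{tr}(A-z)M(z)-\tfrac12\operatorname{tr}M(z)\mathcal S[M(z)]-\log\det M(z)-D\quad\text{and}\quad\int\log(\lambda-z)\,d\mu(\lambda).$$

By (1.4), both have derivative $-\operatorname{tr}M(z)$. Both real parts are $D\log|z|+o(1)$ as $z\to i\infty$. The real parts thus agree, and we let $z\to y$. □

**LEMMA 2.2.** *For each Lipschitz function $h$, each $\varepsilon>0$ and all large $N$,*
$$\mathsf P\Big(\Big|\operatorname{tr}h(H)-\int h\,d\mu\Big|>\varepsilon N\Big)\le e^{-cN^2}.$$

PROOF. We recall the standard argument. Let $R=(H-z)^{-1}$ with $z\in\mathbb C^+$. Gaussian integration by parts gives $\mathsf EWR=-\mathsf E\,\mathcal S[R]R+O(1/N)$ in norm. By the Poincaré inequality, each coefficient $N^{-1}\operatorname{tr}V_jRV_l^*$ has variance $O(N^{-2})$. Hence $(A-z-\mathcal S[\mathsf ER])\mathsf ER=I+O(1/N)$, that is,

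$$\mathsf ER-M=M\,\mathcal S[\mathsf ER-M]\,\mathsf ER+O(1/N).$$

For large $\operatorname{Im}z$ this forces $\|\mathsf ER-M\|\to0$.

After division by $N$, the expected eigenvalue counting measure and $\mu$ have bounded masses and second moments. Along any subsequence on which both converge, their limits have the same Stieltjes transform and so agree. Thus $\mathsf E\operatorname{tr}h(H)=\int h\,d\mu+o(N)$. Finally, $\operatorname{tr}h(H)$ is a $C\sqrt N$-Lipschitz function of $G$ in the Hilbert–Schmidt norm, and Gaussian concentration applies. □

## 3. A spherical integral.

Normalize Lebesgue measure on $\mathbb K^D$ by $\int e^{-\beta\|u\|^2/2}du=1$. For $\theta>\theta_0$ and $x\in\mathcal X$, define

$$\mathbb S=\big\{u:\big|\|u\|^2-\theta N\big|\le N^{4/5}\big\},\qquad\Lambda(\theta,x)=\int_{\mathbb S}e^{-\beta\|(H-x)u\|^2/2}\,du.$$

We always have $\Lambda\le\operatorname{vol}\mathbb S\le e^{CN}$. Let $\sigma_x$ be the distance from $x$ to the spectrum of $H$. For $|s|\le g$ put

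$$J(\theta,x,s)=-\theta Ns^2-U(x+s)-U(x-s).$$

By (2.1), $J$ is a decreasing function of $s^2$, and

$$-\theta Ns^2\le J(\theta,x,s)+2U(x)\le-\tfrac12\theta Ns^2.\tag{3.1}$$

The next lemma is a version of the asymptotics of Guionnet and Maïda (2005).

**LEMMA 3.1.** *Fix $\theta>\theta_0$ and $\varepsilon>0$. For large $N$, outside an event of probability at most $e^{-cN^2}$, we have for all $x\in\mathcal X$*
$$\frac2\beta\log\Lambda(\theta,x)\le J(\theta,x,\sigma_x\wedge g)+\varepsilon N,$$
*and, if $\sigma_x\le g$,*
$$\frac2\beta\log\Lambda(\theta,x)\ge J(\theta,x,\sigma_x)-\varepsilon N.$$

PROOF. Fix a small $\gamma>0$ and let $h(\lambda)=((\lambda-x)^2-s^2)_++\gamma$. The functions $\log h$ and $1/h$ are Lipschitz, and they depend uniformly continuously on $(x,s)$ in the supremum distance. We apply Lemma 2.2 on a finite net and use (2.1). Outside an event of the stated probability, for all $x\in\mathcal X$ and $|s|\le g$,

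$$\log\det h(H)=U(x+s)+U(x-s)+O(\gamma N),\qquad\operatorname{tr}h(H)^{-1}\le\theta N/4.$$

Take $s=\sigma_x\wedge g$, so that $h(H)=(H-x)^2-s^2+\gamma$. On $\mathbb S$ we have $\|(H-x)u\|^2=u^*h(H)u+(s^2-\gamma)\theta N+o(N)$. Hence

$$\frac2\beta\log\Lambda=J(\theta,x,s)+\frac2\beta\log\nu(\mathbb S)+O(\gamma N),$$

where $\nu$ is the centered Gaussian law with covariance $h(H)^{-1}$. This gives the upper bound.

If $s=\sigma_x$, then $h(H)$ has the eigenvalue $\gamma$. Use coordinates in an eigenbasis. By Markov's inequality, the other coordinates have total squared length at most $\theta N/2$ with $\nu$-probability at least $1/2$. Given these, the coordinate of variance $1/\gamma$ places $u$ in $\mathbb S$ with probability at least $\exp(-\beta\gamma\theta N/2-o(N))$. This gives the lower bound. □

## 4. The expected value of the integral.

Let $\Psi>0$ and $Q$ be $D\times D$ matrices, $Q$ not necessarily Hermitian. Write $\Sigma=I+\mathcal S[\Psi]$ and

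$$\mathcal E_x(\Psi,Q)=-\log\det\Sigma-2\operatorname{Re}\operatorname{tr}(A-x)Q+\operatorname{tr}\Sigma Q\Psi^{-1}Q^*+\operatorname{Re}\operatorname{tr}Q\mathcal S[Q].$$

Form $W$ with a GUE matrix and let $R=\Psi^{1/2}WQ\Psi^{-1/2}$. The part of $\mathcal E_x$ which is quadratic in $Q$ equals

$$\operatorname{tr}Q\Psi^{-1}Q^*+\tfrac12\mathsf E\operatorname{tr}(R+R^*)^2.$$

So $\mathcal E_x$ is strictly convex in $Q$. Its minimizer $Q=Q_x(\Psi)$ is smooth in $(x,\Psi)$ and is the unique solution of

$$\Sigma Q\Psi^{-1}=A-x-\mathcal S[Q^*].\tag{4.1}$$

At the minimizer the quadratic part equals $\operatorname{Re}\operatorname{tr}(A-x)Q$. The minimum is therefore

$$e_x(\Psi)=-\log\det\Sigma-\operatorname{Re}\operatorname{tr}(A-x)Q.\tag{4.2}$$

The trace norm satisfies $\|Q\|_1^2\le\operatorname{tr}\Psi\,\operatorname{tr}Q\Psi^{-1}Q^*\le\operatorname{tr}\Psi\,\|A-x\|\,\|Q\|_1$, so

$$\|Q\|_1\le\|A-x\|\operatorname{tr}\Psi.\tag{4.3}$$

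Define

$$f_x(\Psi)=D+\log\det\Psi+e_x(\Psi),\qquad F(\theta,x)=\max_{\Psi>0,\ \operatorname{tr}\Psi=\theta N}f_x(\Psi).$$

For fixed $N$, (4.2) and (4.3) show that $e_x$ is bounded when $\operatorname{tr}\Psi$ is bounded, while $\log\det\Psi\to-\infty$ at the boundary of the cone. The maximum is therefore attained, and the maximizers stay in a compact subset of the open cone, locally uniformly in $(\theta,x)$. In particular $F$ is locally Lipschitz.

By a *word* we mean a product of matrices from among $A$ and the $V_j^*V_l$. Assumption (b) enters only through the next lemma.

**LEMMA 4.1.** *Fix finitely many words. For each $\Phi\ge0$ with $\operatorname{tr}\Phi=1$ there is a unit vector $w$ such that $w^*Bw-\operatorname{tr}B\Phi=o(1)$ for each of these words $B$, uniformly in $\Phi$.*

PROOF. Taking Hermitian parts (and imaginary parts when $\beta=2$), we may deal instead with self-adjoint polynomials $B_1,\dots,B_h$. If they commute, take $w=(\Phi_{ii}^{1/2})_i$ in a common eigenbasis.

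In the other case, let $\mathcal C_\delta$ be the convex set of vectors $(\operatorname{tr}B_j\Phi)_{j\le h}$ with $\Phi\ge0$, $\operatorname{tr}\Phi=1$ and $\|\Phi\|\le\delta$. Use as $\Phi$ a normalized spectral projection near the top of the spectrum of $\sum t_jB_j$. Assumption (b) then shows that, for fixed $\delta$, the support functions of $\mathcal C_\delta$ and $\mathcal C_1$ differ by $o(1)$ in each direction. The sets are uniformly bounded, so their Hausdorff distance tends to zero.

If $\|\Phi\|\le\delta$ and $\xi$ is centered Gaussian with covariance $\Phi$, then $\|\xi\|^2$ and the $\xi^*B_j\xi$ have variance $O(\delta)$. Some realization of $\xi/\|\xi\|$ thus has errors $O(\sqrt\delta)$. Now let $\delta\to0$. □

**LEMMA 4.2.** *For fixed $\theta>\theta_0$, uniformly in $x\in\mathcal X$,*
$$\frac2\beta\log\mathsf E\Lambda(\theta,x)=F(\theta,x)+o(N).$$
*The upper bound does not require* (b).

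PROOF. We first take the expectation for fixed $u\in\mathbb S$. For Hermitian $Z$ we have $\operatorname{Var}\operatorname{tr}GZ=2\operatorname{tr}Z^2/(\beta N)$. With (1.3) this gives

$$\beta\operatorname{Var}(\operatorname{Re}v^*Wu)=v^*\mathcal S[uu^*]v+\operatorname{Re}\operatorname{tr}\big(vu^*\mathcal S[vu^*]\big).$$

As real quadratic forms in $v$, all three terms are bounded, the first two are nonnegative, and the last has rank at most $2k^2$. By interlacing, the last changes the logarithm of the determinant in the Gaussian integral by only $O(1)$. Therefore

$$\frac2\beta\log\mathsf Ee^{-\beta\|(H-x)u\|^2/2}=\varphi(u)+O(1),\tag{4.4}$$

where

$$\varphi(u)=-\log\det(I+\mathcal S[uu^*])+\min_v\Big\{-2\operatorname{Re}v^*(A-x)u+v^*(I+\mathcal S[uu^*])v+\operatorname{Re}\operatorname{tr}\big(vu^*\mathcal S[vu^*]\big)\Big\}.$$

Let $\Psi>0$ have trace $\theta N$. Call $u\in\mathbb S$ *$\delta$-close* to $\Psi$ if $|u^*Bu-\operatorname{tr}B\Psi|\le\delta N$ for all words $B$ of length at most $1/\delta$. We claim that in this case

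$$|\varphi(u)-e_x(\Psi)|\le\eta N.\tag{4.5}$$

Here and below, $\eta$ denotes quantities which tend to zero with $\delta$, uniformly in $N,x,\Psi$ and $u$.

Let $Q=Q_x(\Psi)$ and $Y=Q\Psi^{-1}=\Sigma^{-1}(A-x-\mathcal S[Q^*])$. By (1.3) and (4.3), $\Sigma$ and $\mathcal S[Q^*]$ are linear combinations of $I$ and the $V_j^*V_l$ with bounded coefficients. Also $I\le\Sigma\le CI$. By the Weierstrass theorem, $Y$ can be approximated in norm, to any given accuracy, by a combination of words with bounded lengths and coefficients. Hence $|u^*Bu-\operatorname{tr}B\Psi|\le\eta N$ when $B$ is any of

$$V_j^*V_l,\qquad V_j^*V_lY,\qquad Y^*(A-x),\qquad Y^*\Sigma Y.$$

Take $v=Yu$. Then $\|\mathcal S[uu^*]-\mathcal S[\Psi]\|\le\eta$ and $\|\mathcal S[uv^*]-\mathcal S[Q^*]\|\le\eta$. Each of the four terms in $\varphi$ is within $\eta N$ of the corresponding term of $\mathcal E_x(\Psi,Q)$. Half the gradient in $v$ of the expression in braces is

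$$-(A-x)u+(I+\mathcal S[uu^*])v+\mathcal S[uv^*]u,$$

which has length at most $\eta\sqrt N$ by (4.1). The quadratic part of that expression is at least $\|v\|^2$, so its value at $Yu$ is within $\eta N$ of its minimum. This proves (4.5).

For the upper bound, partition $\mathbb S$ into a bounded number of cells, on each of which $u^*Bu$ varies by at most $\delta N/2$ for every word of length at most $1/\delta$. For a cell $\mathcal C$ of positive volume, let $\Psi$ be the average of $uu^*$ over $\mathcal C$, multiplied by the factor $1+o(1)$ which makes its trace $\theta N$. Every point of $\mathcal C$ is $\delta$-close to $\Psi$. By Jensen's inequality,

$$(\det\Psi)^{\beta/2}\ge\int_{\mathcal C}e^{-\beta u^*\Psi^{-1}u/2}\,du\ge\operatorname{vol}(\mathcal C)\,e^{-\beta D/2-o(N)}.$$

By (4.4) and (4.5), the cell contributes at most $\exp(\frac\beta2f_x(\Psi)+\eta N+o(N))$ to $\mathsf E\Lambda$.

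For the lower bound, let $\Psi$ be a maximizer, and obtain $\Psi_0$ by truncating its eigenvalues at $\sqrt N$. At most $\theta\sqrt N$ eigenvalues change, so $\log\det\Psi_0=\log\det\Psi-o(N)$. By Lemma 4.1 there is a vector $w$ with $\|w\|^2=\operatorname{tr}(\Psi-\Psi_0)$ and $w^*Bw=\operatorname{tr}B(\Psi-\Psi_0)+o(N)$ for the words in question.

Let $u=w+\xi$, where $\xi$ is centered Gaussian with covariance $\Psi_0$. For bounded $B$, the variance of $u^*Bu$ is $O(N^{3/2})$. So, with probability tending to 1, $u$ lies in $\mathbb S$, is $\delta$-close to $\Psi$, and satisfies $\xi^*\Psi_0^{-1}\xi\ge D-N^{3/4}$. On this set the density of $u$ is at most $\exp(-\frac\beta2(D+\log\det\Psi)+o(N))$. The set therefore has volume at least $\exp(\frac\beta2(D+\log\det\Psi)-o(N))$. We use (4.4) and (4.5) again, and let $\delta\to0$. □

## 5. Dependence on $\theta$ and $x$.

In this section $N$, $A$ and the $V_j$ are fixed. Our goal is to compare the two nonrandom functions $F$ and $\mathcal I$. To do so we give $F$ an exact probabilistic meaning.

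Let $H^{(r)}$ be the matrix (1.2) formed from $A\otimes I_r$, $V_j\otimes I_r$ and a Gaussian matrix of order $rN$. Define the lower semicontinuous function

$$\rho(y)=-\lim_{\delta\downarrow0}\limsup_{r\to\infty}\frac2{\beta r}\log\mathsf P\big(H^{(r)}\text{ has an eigenvalue in }(y-\delta,y+\delta)\big)\in[0,\infty].$$

**LEMMA 5.1.** *For $\theta>\theta_0$ and $x\in\mathcal X$,*

$$F(\theta,x)\ge J(\theta,x,s)-\rho(x+s),\qquad|s|<g,\tag{5.1}$$

$$F(\theta,x)\le\max\Big\{J(\theta,x,g),\ \max_{|s|\le g}\big[J(\theta,x,s)-\rho(x+s)\big]\Big\}.\tag{5.2}$$

PROOF. Let $\tau$ be the normalized partial trace over the second factor. The map (1.3) for $H^{(r)}$ is $\hat Z\mapsto\mathcal S[\tau\hat Z]\otimes I_r$. So $M$, $\mu$ and $J$ become $M\otimes I_r$, $r\mu$ and $rJ$. Assumptions (a)–(c) hold as $r\to\infty$, with the same $K$ and $g$, whether or not the original sequence satisfies (b).

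We show that $F$ becomes $rF$. Given $\hat\Psi>0$, let $\Psi=\tau\hat\Psi$ and $Y=Q_x(\Psi)\Psi^{-1}$. Then $(Y\otimes I_r)\hat\Psi$ solves the enlarged equation (4.1), so the enlarged quantity (4.2) equals $re_x(\Psi)$. Since $\Psi\otimes I_r$ is an average of unitary conjugates of $\hat\Psi$, concavity gives $\log\det\hat\Psi\le r\log\det\Psi$. Equality holds for $\hat\Psi=\Psi\otimes I_r$. Thus, by Lemma 4.2,

$$F(\theta,x)=\lim_{r\to\infty}\frac2{\beta r}\log\mathsf E\Lambda^{(r)}(\theta,x).$$

We now apply Lemma 3.1, whose exceptional event is negligible because $\Lambda^{(r)}\le e^{Cr}$. An eigenvalue within $\delta$ of $x+s$ forces $\sigma_x\le|s|+\delta$, and this gives (5.1). For (5.2), the event $\sigma_x>g$ accounts for the first term. On its complement, cover $[x-g,x+g]$ by finitely many small intervals of the kind appearing in the definition of $\rho$, and split according to the interval containing the eigenvalue nearest to $x$. □

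The next two lemmas are algebraic. In both, $x\in\mathcal X$, $|s|\le g$, $\Psi>0$ and $\theta=N^{-1}\operatorname{tr}\Psi>\theta_0$. We write

$$\tilde M=M(x-s),\qquad Z=\tilde M+2s\Psi,\qquad Q=Q_x(\Psi).$$

**LEMMA 5.2.** *Let $s\ne0$. Then $Z$ solves (1.4) at $x+s$ if and only if $Q=\tilde M+s\Psi$. In that case*

$$f_x(\Psi)=J(\theta,x,s)-\big[\mathcal A_{x+s}(Z)-U(x+s)\big].\tag{5.3}$$

PROOF. The equation for $\tilde M$ gives

$$A-x-s-\mathcal S[Z]=\tilde M^{-1}-2s\Sigma,\qquad A-x-\mathcal S[\tilde M+s\Psi]=\tilde M^{-1}-s\Sigma.$$

Substituting into (1.4) and (4.1), we find that both statements are equivalent to

$$\Psi=\tilde M\Sigma Z.\tag{5.4}$$

When this holds, (4.2) gives $f_x(\Psi)=D+\log|\det\tilde MZ|-\operatorname{tr}(A-x)Q$. Any Hermitian solution $Y$ of (1.4) at $y$ satisfies

$$\mathcal A_y(Y)=\tfrac12\operatorname{tr}(A-y)Y-\tfrac12D-\log|\det Y|.$$

Since $Q=(\tilde M+Z)/2$, we obtain $\mathcal A_{x+s}(Z)+\mathcal A_{x-s}(\tilde M)=-f_x(\Psi)-s^2\operatorname{tr}\Psi$. Lemma 2.1(b) turns this into (5.3). □

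**LEMMA 5.3.** *Suppose that*

$$\nabla f_x(\Psi)=-s^2I\qquad\text{and}\qquad\operatorname{Re}\operatorname{tr}Q=\operatorname{tr}\tilde M+s\operatorname{tr}\Psi.\tag{5.5}$$

*Then $s\ne0$, and $Z$ is a secondary solution at $x+s$.*

PROOF. Put

$$\Gamma=\Sigma Q\Psi^{-1},\qquad\Delta=Q-\tilde M,\qquad\Theta=Q\Psi^{-1}Q^*-\Sigma^{-1},\qquad\Xi=\Theta-\Delta\Psi^{-1}\Delta^*.$$

Because $Q$ is a minimizer, it may be held fixed in differentiating $f_x$. The first condition in (5.5) then reads

$$\mathcal S[\Theta]+s^2=\Gamma^*\Sigma^{-1}\Gamma-\Psi^{-1}.\tag{5.6}$$

Multiply by $\Psi$ and take traces. The left side becomes $\operatorname{tr}\Theta\mathcal S[\Psi]+s^2\operatorname{tr}\Psi$, and the right side becomes $\operatorname{tr}\Sigma\Theta$. Hence $\operatorname{tr}\Theta=s^2\operatorname{tr}\Psi$. The second condition in (5.5) says that $\operatorname{Re}\operatorname{tr}\Delta=s\operatorname{tr}\Psi$. Together these give

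$$\operatorname{tr}\Xi=-\operatorname{tr}(\Delta-s\Psi)\Psi^{-1}(\Delta-s\Psi)^*.\tag{5.7}$$

We next show that $\Xi\ge0$. Expanding its definition and using $Q\Psi^{-1}=\Sigma^{-1}\Gamma$, we find

$$\Xi=\tilde M(\Gamma^*\Sigma^{-1}\Gamma-\Psi^{-1})\tilde M-(I-\Gamma\tilde M)^*\Sigma^{-1}(I-\Gamma\tilde M).$$

By (4.1) and the equation for $\tilde M$, we have $I-\Gamma\tilde M=(s+\mathcal S[\Delta^*])\tilde M$. With (5.6) this yields $\Xi=\tilde M(\mathcal S[\Xi]+E)\tilde M$, where

$$E=s^2+\mathcal S[\Delta\Psi^{-1}\Delta^*]-(s+\mathcal S[\Delta])\Sigma^{-1}(s+\mathcal S[\Delta^*]).$$

Now $E$ is the Schur complement of the upper left block in

$$\begin{pmatrix}I&sI\\ sI&s^2I\end{pmatrix}+\begin{pmatrix}\mathcal S[\Psi]&\mathcal S[\Delta^*]\\ \mathcal S[\Delta]&\mathcal S[\Delta\Psi^{-1}\Delta^*]\end{pmatrix}.$$

This matrix is nonnegative definite by complete positivity, so $E\ge0$. [This is the Schwarz inequality of Lieb and Ruskai (1974).] Lemma 2.1(a) gives $\Xi\ge0$, and (5.7) then forces $\Delta=s\Psi$.

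If $s=0$, then $Q=M(x)$ and (4.1) becomes $\Psi=M(x)\Sigma M(x)$. Hence $\Psi=M'(x)$ by Lemma 2.1(a), which contradicts (2.1) because $\theta>\theta_0$. So $s\ne0$, and by Lemma 5.2 the matrix $Z$ solves (1.4) at $x+s$. It differs from $M(x+s)$, since otherwise $\operatorname{tr}\Psi$ would equal the integral in (2.1).

It remains to compare $Z$ with $M(x+s)$. Suppose $s>0$. For $x-s\le t<x+s$,

$$Z-M(t)=M(t)\big\{x+s-t+\mathcal S[Z-M(t)]\big\}Z.$$

Thus $Z-M(t)$ is invertible whenever it is nonnegative definite. It is positive definite at $t=x-s$, and so remains positive definite on the whole interval. Consequently $Z\ge M(x+s)$. For $s<0$ the same argument gives $Z\le M(x+s)$. □

We can now make the comparison.

**LEMMA 5.4.** *Let $\theta>\theta_0$. For $x\in\mathcal X$,*

$$F(\theta,x)+2U(x)\ge-\mathcal I(x).\tag{5.8}$$

*For $x\in[a,b]$ and $0<\varepsilon<g$,*

$$F(\theta,x)+2U(x)\le-\min\Big\{\tfrac12\theta N\varepsilon^2,\ \inf_{[a-\varepsilon,b+\varepsilon]}\mathcal I\Big\}.\tag{5.9}$$

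PROOF. We first show that $\rho\le\mathcal I$ on $\mathcal X$. Let $Z$ be a secondary solution at $y\in\mathcal X$, and let $\alpha=\mathcal A_y(Z)-U(y)$. For small $s$ having the sign of $Z-M(y)$, put

$$x_s=y-s,\qquad\Psi_s=\frac{Z-M(y-2s)}{2s},\qquad\theta_s=\frac1N\operatorname{tr}\Psi_s.$$

We have $\Psi_s>0$ because $M'>0$. As $s\to0$, $\theta_s\to\infty$ and $\theta_ss^2\to0$. By (5.3) and (3.1),

$$F(\theta_s,x_s)+2U(x_s)\ge-\alpha+o(1).$$

By (5.2) and (3.1), there are then numbers $t_s$ with

$$\rho(x_s+t_s)+\tfrac12\theta_sNt_s^2\le\alpha+o(1).$$

Hence $t_s\to0$, and lower semicontinuity gives $\rho(y)\le\alpha$. Thus $\rho\le\mathcal I$, and (5.8) follows from (5.1) with $s=0$.

By continuity and Rademacher's theorem, it is enough to prove (5.9) at points of $(\theta_0,\infty)\times(a,b)$ where $F$ is differentiable. Take such a point, and assume $F(\theta,x)+2U(x)>-\theta N\varepsilon^2/2$. By Lemma 5.1, (3.1) and $\rho\ge0$, equality holds in (5.1) for some $s$ with $|s|<\varepsilon$. Let $y=x+s$, and let $\Psi$ attain $F(\theta,x)$. The two smooth functions

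$$(\theta',x')\mapsto J(\theta',x',y-x')-\rho(y),\qquad(\theta',x')\mapsto f_{x'}(\theta'\Psi/\theta)$$

lie below $F$ near $(\theta,x)$ and equal $F$ at that point. Their gradients there must agree.

The first gradient is $(-Ns^2,\ 2\theta Ns+2\operatorname{tr}M(x-s))$. By Lagrange's rule, $\nabla f_x(\Psi)=\zeta I$ for some real $\zeta$, so the second gradient is $(\zeta N,\ 2\operatorname{Re}\operatorname{tr}Q_x(\Psi))$. Their equality is exactly (5.5). Lemmas 5.3 and 5.2 now give

$$F(\theta,x)\le J(\theta,x,s)-\mathcal I(y)\le-2U(x)-\mathcal I(y).$$

Since $y\in[a-\varepsilon,b+\varepsilon]$, (5.9) follows. □

## 6. Proof of Theorem 1.2.

Let $P_N'$ be the probability that $H$ has an eigenvalue in $[a,b]$. We first prove (1.7) for $P_N'$. Take $\varepsilon<\min\{g,(b-a)/2\}$, and fix $\theta>\theta_0$ with $\beta\theta\varepsilon^2/4\ge L+2$. We use Lemma 3.1 with error $\varepsilon N/4$.

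Choose $\gamma\in(0,g)$ with $\theta\gamma^2\le\varepsilon/4$. By Lemma 3.1 and (3.1), outside the exceptional event, $\sigma_x\le\gamma$ implies $\Lambda(\theta,x)\ge\exp(-\beta U(x)-\varepsilon N/2)$. Markov's inequality and the upper bound of Lemma 4.2 give

$$\mathsf P(\sigma_x\le\gamma)\le\exp\Big(\frac\beta2\big[F(\theta,x)+2U(x)\big]+\frac{\varepsilon N}2+o(N)\Big)+e^{-cN^2}.$$

Insert (5.9) and sum over a finite $\gamma$-net of $[a,b]$. This proves the upper bound, without using (b).

Now let $x\in[a+\varepsilon,b-\varepsilon]$. Apply (5.8) and Lemma 4.2, and then split $\mathsf E\Lambda$ according to whether $\sigma_x\le\varepsilon$. Lemma 3.1 and (3.1) yield

$$e^{-\beta\mathcal I(x)/2}\le e^{\beta U(x)+o(N)}\,\mathsf E\Lambda(\theta,x)\le e^{\varepsilon N/2}\big(P_N'+e^{-\beta\theta N\varepsilon^2/4}\big)+e^{CN-cN^2}$$

for large $N$, uniformly in $x$. This proves the lower bound.

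It remains to compare $P_N$ with $P_N'$. Let $\lambda$ be a $C$-Lipschitz real function of $G$, and let $a'<b'$ be fixed. The Gaussian Poincaré inequality, applied to $(\lambda\vee a')\wedge b'$, gives

$$\mathsf P(\lambda\le a')\,\mathsf P(\lambda\ge b')\le\frac CN\,\mathsf P(a'\le\lambda\le b').\tag{6.1}$$

Let $x_0=(a+b)/2$. By the definition of $i_N$, both $\mathsf P(\lambda^H_{i_N}>x_0)$ and $\mathsf P(\lambda^H_{i_N+1}\le x_0)$ are at least $1/2$. Using (6.1) on $[a,x_0]$ and on $[x_0,b]$, we get

$$\mathsf P(\lambda^H_{i_N}<a)+\mathsf P(\lambda^H_{i_N+1}>b)\le\frac CNP_N'.$$

(A term with index $0$ or $D+1$ vanishes.) Hence $P_N'\le P_N\le(1+C/N)P_N'$. The extra factor is absorbed in the estimates above. □

## 7. Proofs of Theorems 1.3 and 1.4.

PROOF OF THEOREM 1.3. Let

$$H=\frac1{\sqrt N}\begin{pmatrix}0&T_n^{1/2}X_n\\ X_n^*T_n^{1/2}&0\end{pmatrix}.$$

Its positive eigenvalues are the square roots of those of $B_n$. It has the law of $V_1^*GV_2+V_2^*GV_1$, where $G$ has order $n+N$, $V_1=\operatorname{diag}(T_n^{1/2},0)$ and $V_2=(1+n/N)^{1/2}\operatorname{diag}(0,I)$. So (a) and the first alternative in (b) hold, and

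$$\mathcal S[Z]=\operatorname{diag}\big(N^{-1}(\operatorname{tr}Z_{22})\,T_n,\ N^{-1}(\operatorname{tr}T_nZ_{11})\,I\big).$$

Substitution shows that the solutions of (1.4) at $y\ne0$ are exactly

$$Z(m)=\operatorname{diag}\big(-y^{-1}(I+mT_n)^{-1},\ ymI\big),\qquad z_n(m)=y^2.$$

The solution $M(y)$ corresponds to $m=m_n(y^2)$. For real $x>0$ outside the support of $F_n$, the matrix $I+m_n(x)T_n$ is invertible and $z_n'(m_n(x))>0$ [Silverstein and Choi (1995); Lemma 1.3 of BS (1999)]. Thus (c) holds for $[\sqrt a,\sqrt b]$. By Theorem 1.1, the median in Theorem 1.2 is $i_n$ for large $n$.

Let $x=y^2$, with $y>0$, lie in a small neighborhood of $[a,b]$. For a real root $m$ of $z_n(m)=x$, the two blocks of $Z(m)-M(y)$ are

$$y^{-1}(m-m_n)T_n(I+mT_n)^{-1}(I+m_nT_n)^{-1}\qquad\text{and}\qquad y(m-m_n)I.$$

So $Z(m)$ is secondary precisely when $m\ne m_n$ and no point $-1/t$, with $t$ a positive eigenvalue of $T_n$, separates $m$ from $m_n$. The latter condition means $m\in(-1/t_1,-1/t_2)$.

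On this interval $z_n$ runs from $+\infty$ to $-\infty$. Moreover

$$m^2z_n'(m)=1-N^{-1}\operatorname{tr}T_n^2(T_n-\omega)^{-2},\qquad\omega=-1/m,$$

and the right side is strictly concave in $\omega$. Hence $z_n$ decreases, increases and then decreases, with $m_n(x)$ on the increasing part. There are therefore exactly two other roots, $m_\pm(x)$.

From (1.5), up to a term not depending on $m$,

$$\mathcal A_y(Z(m))=-Nxm-N\log|m|+\log|\det(I+mT_n)|.$$

The derivative of this expression in $m$ is $N(z_n(m)-x)$. Consequently

$$\mathcal I(\sqrt x)=N\min\{S_-(x),S_+(x)\}.$$

Since $S_\pm'=m_n-m_\pm$, the function $S_-$ increases, $S_+$ decreases, and both are $(1/t_1)$-Lipschitz. At its local minimum, $z_n(m)=N^{-1}\operatorname{tr}T_n(I+mT_n)^{-2}>0$. So $S_-(x)\le x/t_1$, which is bounded. In (1.7) we now take $L$ large and let $\varepsilon\to0$. □

PROOF OF THEOREM 1.4. We first recall why (1.8) exists. A monomial is a corner entry of $(I-R)^{-1}$, where $R$ has its letters on the superdiagonal. Taking direct sums, we can write $p/2=u^*(I-R)^{-1}v$, with $u,v$ constant vectors and $R$ strictly upper triangular and linear in the variables. Then (1.8) holds with

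$$w=\begin{pmatrix}u\\ v\end{pmatrix},\qquad q=-\begin{pmatrix}0&I-R^*\\ I-R&0\end{pmatrix}.$$

Fix $x\notin\mathcal K_p$ and let

$$H=(a_0-xe)\otimes I_N+\sum_{i=1}^da_i\otimes G_i.$$

Realize the $G_i$ as multiples of the diagonal blocks of a Gaussian matrix of order $dN$, and diagonalize each $a_i$. This puts $H$ in the form (1.2), with every nonrandom matrix equal to a fixed matrix tensored with $I_N$. So (a) and (b) hold. The map $\mathcal S$ takes values of the form $Z\otimes I_N$, and therefore every solution of (1.4) has this form. It follows that $\mu/N$ does not depend on $N$ and that $\mathcal I(y)=N\iota(x,y)$.

Given $L$, choose $K_L$ so that the event $\Omega=\{\max_i\|G_i\|\le K_L\}$ has probability at least $1-e^{-LN}$. On $\Omega$, the Schur complement formula and the fact that $q^{-1}$ is polynomial give

$$\|(p_N-x)^{-1}\|\le\|H^{-1}\|\le C_L\big(1+\|(p_N-x)^{-1}\|\big).\tag{7.1}$$

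By Lemma 1.2 and (7.1), with probability tending to 1 a fixed neighborhood of $0$ contains no eigenvalue of $H$. By Lemma 2.2, $\mu$ has no mass there. So (c) holds for $[-\delta,\delta]$ when $\delta$ is small. Theorem 1.2 then gives

$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac1N\log\mathsf P\big(\|H^{-1}\|\ge1/\delta\big)=-I_p(x),$$

and likewise with $\liminf$. Conclusion (i) follows from (7.1), since $L$ is arbitrary.

For (ii), write $\lambda=\lambda_1^{p_N}$ and $x_+=\max\mathcal K_p$. The bound on $\mathsf P(\Omega)$ gives exponential tightness. By Theorem 4.1.11 and Lemma 1.2.18 of Dembo and Zeitouni (1998), it is enough to identify the upper and lower exponents of $\mathsf P(|\lambda-x|\le\varepsilon)$ as $\varepsilon\downarrow0$.

Let $\hat p_N$ be obtained by truncating the eigenvalues of each $G_i$ to $[-K_L,K_L]$, and let $\hat\lambda$ be its largest eigenvalue. Then $\hat p_N=p_N$ on $\Omega$, and $\hat p_N$ is a $C_L$-Lipschitz function of $(G_1,\dots,G_d)$ in the Hilbert–Schmidt norm.

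At $x=x_+$ the exponent is zero, by Lemma 1.2.

If $x+\varepsilon<x_+$, take a bounded Lipschitz function $h\ge0$ which vanishes on $(-\infty,x+\varepsilon]$ and is positive at $x_+$. Then $\mathsf E\operatorname{tr}h(\hat p_N)\ge cN$ for large $N$. Gaussian concentration gives $\mathsf P(\lambda\le x+\varepsilon)\le e^{-cN^2}+e^{-LN}$, so the rate is infinite.

Finally, if $x-\varepsilon>x_+$, then $\mathsf P(\hat\lambda\le x-\varepsilon)\to1$. We apply (6.1) to $\hat\lambda$ on $[x-\varepsilon,x+\varepsilon]$ and obtain, for large $N$,

$$\mathsf P(|\lambda-x|\le\varepsilon)\le\mathsf P(p_N\text{ has an eigenvalue within }\varepsilon\text{ of }x)\le\mathsf P(\lambda\ge x-\varepsilon)\le2\,\mathsf P(|\lambda-x|\le\varepsilon)+3e^{-LN}.$$

By (i), the rate at $x$ is $I_p(x)$. □

## REFERENCES

AJANKI, O. H., ERDŐS, L. and KRÜGER, T. (2019). Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Related Fields* **173** 293–373.

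ANDERSON, G. W. (2013). Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Ann. Probab.* **41** 2103–2181.

BAI, Z. D. and SILVERSTEIN, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large dimensional sample covariance matrices. *Ann. Probab.* **26** 316–345.

BAI, Z. D. and SILVERSTEIN, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* **27** 1536–1555.

BEN AROUS, G., DEMBO, A. and GUIONNET, A. (2001). Aging of spherical spin glasses. *Probab. Theory Related Fields* **120** 1–67.

BIANCHI, P., DEBBAH, M., MAÏDA, M. and NAJIM, J. (2011). Performance of statistical tests for single-source detection using random matrix theory. *IEEE Trans. Inform. Theory* **57** 2400–2419.

BOROT, G. and GUIONNET, A. (2024). Asymptotic expansion of β matrix models in the multi-cut regime. *Forum Math. Sigma* **12**.

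DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

DUCATEZ, R., GUIONNET, A. and HUSSON, J. (2024). Large deviation principle for the largest eigenvalue of random matrices with a variance profile. Preprint.

GUIONNET, A. and HUSSON, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. *Ann. Probab.* **48** 1436–1465.

GUIONNET, A., HUSSON, J. and REKER, J. (2025). Preprint on large deviations of the largest eigenvalue of Gaussian Kronecker matrices.

GUIONNET, A. and MAÏDA, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* **222** 435–490.

HAAGERUP, U. and THORBJØRNSEN, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.* **162** 711–775.

HELTON, J. W., RASHID FAR, R. and SPEICHER, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.* rnm086.

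HUSSON, J. and MCKENNA, B. (2024). Large deviations for the largest eigenvalue of generalized sample covariance matrices. *Electron. J. Probab.* **29**.

LAMACRAFT, A. and SIMONS, B. D. (2000). Tail states in a superconductor with magnetic impurities. *Phys. Rev. Lett.* **85** 4783–4786.

LIEB, E. H. and RUSKAI, M. B. (1974). Some operator inequalities of the Schwarz type. *Adv. Math.* **12** 269–273.

MAÏDA, M. (2007). Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles. *Electron. J. Probab.* **12** 1131–1150.

MAILLARD, A. (2021). Large deviations of extreme eigenvalues of generalized sample covariance matrices. *Europhys. Lett.* **133** 20005.

MCKENNA, B. (2021). Large deviations for extreme eigenvalues of deformed Wigner random matrices. *Electron. J. Probab.* **26**.

SCHULTZ, H. (2005). Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields* **131** 261–309.

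SILVERSTEIN, J. W. and CHOI, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54** 295–309.

SILVERSTEIN, J. W. and COMBETTES, P. L. (1992). Signal detection via spectral theory of large dimensional random matrices. *IEEE Trans. Signal Processing* **40** 2100–2105.

VOICULESCU, D. (1991). Limit laws for random matrices and free products. *Invent. Math.* **104** 201–220.
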